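# Opinion dynamics on large signed graphs: Factions or a lone dissenter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the final pattern of opinions in the repelling and the opposing dynamics on large random signed graphs sampled from a graphon. We assume that the graphon is piece-wise Hölder with exponent above $1/2$, that every degree fluctuates, that the average degree grows faster than $\log n$, and that the initial opinions are non-degenerate. Exactly one of two things then happens, and the graphon decides which. If its Laplacian has a disagreement mode below the minimal degree, the normalized opinions approach a graphon eigenfunction. Otherwise a single individual, whom we identify from the degrees, ends up with all but a vanishing share of the disagreement. This criterion fails for every Hölder exponent below $1/2$. For piece-wise Lipschitz graphons with a regular degree minimum and independent Gaussian initial opinions, we also find the time at which single individuals take over, and show that their shares then follow a Poisson–Dirichlet law.

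## I. Introduction

Antagonistic ties are a standard explanation for lasting disagreement in social networks, and two linear models describe them [4]. In the *repelling* model, enemies push their opinions apart. In the *opposing* model [5], each individual is attracted by the opposite of an enemy's opinion. The basic question about either model is which pattern of opinions is left in the long run.

On large networks it is natural to put this question to a graphon. Prisant, Garin and Frasca [1], [2] defined both dynamics on signed graphons and proved that they approximate the dynamics on sampled graphs over bounded time intervals. They left the behaviour as $t\to\infty$ to future work. That behaviour cannot simply be read from the graphon solution, because the limits $n\to\infty$ and $t\to\infty$ need not commute.

This paper describes the final pattern on the finite network. We consider piece-wise Hölder graphons with exponent $\alpha>1/2$, non-degenerate degree fluctuations, and average degree of order $D\gg\log n$. Let $d_*$ be the minimal degree of the graphon, and let $\lambda_*\le d_*$ be the bottom of the spectrum of its Laplacian on the space of disagreements. We make three contributions.

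First, we describe any fixed number of lowest eigenvectors of the sampled Laplacian (Theorem 1). Each one is close either to a graphon eigenfunction or to the indicator of one explicitly given vertex.

Second, we deduce a dichotomy for non-degenerate initial opinions (Theorem 2). If $\lambda_*<d_*$, the final pattern is a graphon eigenfunction, which for the repelling model means macroscopic factions. If $\lambda_*=d_*$, one individual holds asymptotically all the disagreement. No spectral non-degeneracy is assumed, so the boundary between the two cases is covered. Both cases are robust, and the exponent $1/2$ cannot be lowered (Propositions 3 and 4).

Third, we show that the lone dissenter emerges through a phase transition at an explicit time of order $\sqrt{D\log n}$ (Theorem 3). This result needs a piece-wise Lipschitz graphon, a regular degree minimum and Gaussian initial opinions.

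*Related work:* The long-time behaviour of the graphon equation has been studied for piece-wise constant repelling dynamics in [6] and for the opposing dynamics in [3]. Laplacian spectra of graphs sampled from nonnegative graphons are approximated in [8]. For positive kernel matrices, von Luxburg, Belkin and Bousquet [7] proved that eigenvectors converge when their eigenvalues lie outside the range of the degree, and showed that spectral clustering fails otherwise. Theorem 1(a) is the analogue of their convergence result, while Theorem 1(b) identifies the eigenvectors at the bottom of that range.

Bandeira [9] showed that extreme eigenvalues of random Laplacians are close to extreme diagonal entries. The finest results that we know are those of Campbell, Luh and O'Rourke [10], [11], who obtain Poisson statistics for Laplacians of Wigner matrices and dense Erdős–Rényi graphs. In the Erdős–Rényi case, our correction (2) to the degree is the shift that they discovered. Localization at exceptional vertices, and the elimination of the other vertices by a Schur complement, are familiar for sparse adjacency matrices [12], [13] and deformed Wigner matrices [14]. The new difficulty here is the expected Laplacian. It is much larger than the noise, may have infinite rank, and may have eigenvalues or resonances exactly at $d_*$. The mechanism of Theorem 3 is that of Derrida's random energy model [15]; see also [16] for a mean-field model with independent random potential.

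*Outline:* Section II sets up the models. Section III studies the expected Laplacian and Section IV the sampled one. Section V proves the dichotomy, and Section VI finds the takeover time. Section VII gives examples and Section VIII concludes.

## II. Opinion dynamics on graphs and graphons

### A. Sampled signed graphs

Let $I=[0,1]$. A signed graphon is a symmetric measurable function $W:I^2\to[-1,1]$, and $T_W$ is the integral operator on $L^2(I)$ with kernel $W$.

**Definition 1** (Sampled signed graphs [1], [2]). The latent variables $X_1,\dots,X_n$ are either deterministic, $X_i=i/n$, or stochastic, that is, i.i.d. uniform in $I$. Let $\rho=\rho_n\in(0,1]$. Given the latent variables, the symmetric matrix $A$ has zero diagonal and independent entries above it. The entry $A_{ij}$ equals $\operatorname{sign}W(X_i,X_j)$ with probability $\rho|W(X_i,X_j)|$, and $0$ otherwise.

We write
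$$D=n\rho,\qquad \ell=\sqrt{\log n},\qquad s_n=|W|(1-\rho|W|),\qquad \sigma_n^2(x)=\int_I s_n(x,y)\,dy .$$

**Assumption 1.**

1. The interval $I$ is partitioned into finitely many intervals of positive length, called *pieces*. For some $\alpha\in(1/2,1]$, we have $|W(x,y)-W(x',y)|\le C|x-x'|^\alpha$ for all $y$ and all $x,x'$ in the same piece.
2. $D/\log n\to\infty$.
3. $\sigma_n^2(x)\ge\sigma_0^2>0$ for all $x$ and all large $n$.

The last condition excludes individuals whose ties are almost all deterministic.

### B. The two dynamics

Set $\chi(s)=s$ for the repelling model and $\chi(s)=|s|$ for the opposing model. With $\deg_i=\sum_j\chi(A_{ij})$, both dynamics read
$$\dot u=-L_nu,\qquad L_n=D^{-1}\big(\operatorname{diag}(\deg_i)-A\big).\tag{1}$$
Their graphon counterpart is $\partial_tu=-Lu$, where
$$Lf=d\,f-T_Wf,\qquad d(x)=\int_I\chi(W(x,y))\,dy .$$

Since $T_W$ is compact, the essential spectrum of $L$ starts at $d_*=\inf d$. Below $d_*$ there are $N\in\{0,1,\dots,\infty\}$ eigenvalues $\lambda_1\le\lambda_2\le\cdots$, counted with multiplicity. We put $\lambda_k=d_*$ for $k>N$. Their eigenfunctions satisfy $\varphi=T_W\varphi/(d-\lambda)$, so they are piece-wise Hölder.

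### C. Disagreement and corrected degrees

The repelling model preserves the average opinion. For this model, let $\mathcal H_n\subset\mathbb R^n$ and $\mathcal H\subset L^2(I)$ be the invariant subspaces of zero mean. For the opposing model, let them be the whole spaces. Set
$$\lambda_*=\min\operatorname{spec}(L|_{\mathcal H})\le d_* .$$

Let $\tilde u(t)$ be the orthogonal projection of $u(t)$ on $\mathcal H_n$. The *profile* is $\pi(t)=\tilde u(t)/\|\tilde u(t)\|$, and $\pi_i(t)^2$ is the *share* of individual $i$ in the disagreement. When opinions diverge, the profile is the direction in which they do so. When they converge, it is the last pattern to fade.

Let $Z=\{x:d(x)=d_*\}$ and $\Delta=Dd_*-\min_j\deg_j$. We will see that $\Delta>0$ with high probability. The *corrected degree* of $i$ is
$$\kappa_i=\deg_i-\frac{D}{\Delta}\,\tau_i,\qquad \tau_i=\int_Z s_n(X_i,y)\,dy .\tag{2}$$
We order the vertices so that $\kappa_{i_1}\le\kappa_{i_2}\le\cdots$. If $Z$ has measure zero, then $\kappa_i=\deg_i$.

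Throughout, "w.h.p." means with probability tending to one, and $c,C$ are positive constants that may change from line to line. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm, and $\lambda_k(\cdot)$ is the $k$-th smallest eigenvalue. For a function $f$, we set $f^{(n)}=n^{-1/2}(f(X_i))_{i\le n}$. Assumption 1 is in force in Sections III–VI.

## III. The expected Laplacian

The smallest degree will fall short of $Dd_*$ by an amount of order $\ell\sqrt D$. In this section we show that sampling the latent variables has a smaller effect on the bottom of the essential spectrum.

Let $\mu$ be Lebesgue measure and $\mu_n$ the empirical measure of the $X_i$. Cutting every piece into $2^j$ equal parts gives the intervals of *generation* $j$. Let $j(\varepsilon)$ be the least $j$ with $2^{-j\alpha}\le\varepsilon$, and let $j_n=j(n^{-1/2})$. Fix $\gamma\in(1-\alpha,1/2)$ and consider the condition
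$$|\mu_n(J)-\mu(J)|\le Mn^{-1/2}2^{-\gamma j}\quad\text{for all $J$ of generation } j\le j_n .\tag{3}$$
Since $1-\gamma<\alpha$, the right-hand side is $o(\mu(J))$, uniformly in $J$. Hence (3) implies
$$\mu_n(J)=(1+o(1))\mu(J).\tag{4}$$

Deterministic latent variables satisfy (3) for some $M$, because the left-hand side is at most $2/n$. For stochastic ones and large $n$, Bernstein's inequality bounds the probability that (3) fails by $C\sum_j2^j\exp(-cM^22^{(1-2\gamma)j})$, which vanishes as $M\to\infty$. It therefore suffices to prove statements in probability for fixed latent variables satisfying (3), with constants depending on $M$. We do so from now on, except in Lemma 4.

**Lemma 1** (Quadrature). *Suppose that $|\psi|\le G$ and that $|\psi(x)-\psi(y)|\le|x-y|^\alpha(G(x)+G(y))$ for $x,y$ in the same piece. Then*
$$\Big|\int\psi\,d(\mu_n-\mu)\Big|\le Cn^{-1/2}\int G\,d(\mu+\mu_n).$$

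*Proof.* Let $\psi_j$ and $G_j$ be the Lebesgue averages over the intervals of generation $j$. Averaging the hypothesis gives $|\psi-\psi_j|\le2^{-j\alpha}(G+G_j)$ and $\|\psi_{j+1}-\psi_j\|_1\le2^{1-j\alpha}\|G\|_1$.

If $f$ is constant on the intervals of generation $j\le j_n$, then (3) gives $|\int f\,d(\mu_n-\mu)|\le Cn^{-1/2}2^{(1-\gamma)j}\|f\|_1$. Apply this to $\psi_0$ and to the increments $\psi_{j+1}-\psi_j$. The resulting series converges because $1-\gamma<\alpha$.

The remainder $\psi-\psi_{j_n}$ has zero $\mu$-integral. By (4), its $\mu_n$-integral is at most $n^{-1/2}\int G\,d(\mu_n+2\mu)$ in absolute value. ∎

Let $\bar L$ be the matrix with entries $d(X_i)\delta_{ij}-W(X_i,X_j)/n$.

**Proposition 1** (Stability of the spectral edge). *For each $k$, $\min(\lambda_k(\bar L),d_*)\to\lambda_k$. If $N<\infty$, then $\lambda_{N+1}(\bar L)\ge d_*-Cn^{-1/2}$.*

*Proof.* On the intervals $J$ of generation $j_n$, replace $d$ by its infimum $d_J$ and $W$ by its values $W_{JJ'}$ at reference points. This changes $L$ and $\bar L$ by $o(1)$. The new operators preserve the functions that are constant on each $J$, and are at least $d_*$ on the orthogonal complement. On those functions they act by the matrix $(d_J\delta_{JJ'}-\sqrt{p_Jp_{J'}}\,W_{JJ'})$, with $p_J=\mu(J)$ and $p_J=\mu_n(J)$ respectively. By (4) the two matrices differ by $o(1)$. The min-max principle gives the first claim.

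For the second claim, suppose that $z=\lambda_{N+1}(\bar L)=d_*-\delta$ with $\delta>0$. By the first claim, for large $n$ we have $\delta\le1$ and $\operatorname{dist}(z,\operatorname{spec}L)=\delta$. We will reach a contradiction if $\varepsilon=1/(\delta\sqrt n)$ is below a small constant.

Put $\omega=d-z\ge\delta$. Let $\|h\|_\alpha$ be the sup norm of $h$ plus its largest Hölder seminorm on a piece, and let $[h]=\|h\|_\alpha+\|h/\omega\|_2$. For $F=h/\omega$ and $x,y$ in the same interval of generation $j_n$,
$$|F(x)-F(y)|=\frac{|h(x)-h(y)-(\omega(x)-\omega(y))F(y)|}{\omega(x)}\le C\varepsilon\big(\|h\|_\alpha+|F(y)|\big).$$
Together with (4), this yields, for small $\varepsilon$,
$$\|F\|_{L^2(\mu_n)}\le3\|F\|_2+C\varepsilon\|h\|_\alpha .\tag{5}$$

Now let $[h_1],[h_2]\le1$, and put $F_i=h_i/\omega$ and $\psi=h_1h_2/\omega$. We have the identity
$$\psi(x)-\psi(y)=(h_1(x)-h_1(y))F_2(x)+(h_2(x)-h_2(y))F_1(y)-(\omega(x)-\omega(y))F_1(y)F_2(x).$$
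So Lemma 1 applies with $G=C(1+F_1^2+F_2^2)$. By (5) and homogeneity,
$$\Big|\int\frac{h_1h_2}{\omega}\,d(\mu_n-\mu)\Big|\le Cn^{-1/2}[h_1][h_2]\quad\text{for all } h_1,h_2.\tag{6}$$

Let $\bar Lf=zf$ with $\sum_if_i^2=n$. Define $h=n^{-1}\sum_jW(\cdot,X_j)f_j$ and $F=h/\omega$. Then $\|h\|_\alpha\le C$ and $F(X_i)=f_i$, so that
$$(L-z)F=h-T_WF=\int W(\cdot,y)F(y)\,d(\mu_n-\mu)(y).$$
Let $\phi=(L-z)^{-1}F$ and $h_2=T_W\phi=\omega\phi-F$. The first expression for $h_2$ bounds $\|h_2\|_\alpha$ and the second bounds $\|h_2/\omega\|_2$, giving $[h_2]\le C\|F\|_2/\delta$. By (6),
$$\|F\|_2^2=\langle(L-z)F,\phi\rangle=\int\frac{h\,h_2}{\omega}\,d(\mu_n-\mu)\le C\varepsilon(1+\|F\|_2)\|F\|_2 .$$
For small $\varepsilon$ this gives $\|F\|_2\le C\varepsilon$. Then (5) gives $1=\|F\|_{L^2(\mu_n)}\le C\varepsilon$, a contradiction. ∎

## IV. Bottom of the spectrum for sampled graphs

### A. Rescaling

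We call *cells* the intervals of generation $j(D^{-1/2})$, and *groups* the sets of vertices whose latent variables lie in the same cell. By (4), every group has at least $m\ge cnD^{-1/(2\alpha)}\ge n^c$ vertices. Let $x_i$ be a reference point of the cell of $X_i$, the same for the whole group. Define
$$y_i=\frac{Dd_*-\deg_i}{\sqrt D},\qquad V_i=\sqrt D\Big(\inf_{\text{cell of }X_i}d-d_*\Big)\ge0,\qquad \xi_i=-y_i-V_i,$$
$$K_{ij}=\frac{\sqrt D}{n}W(x_i,x_j),\qquad E=\frac{A-\mathbb EA}{\sqrt D},\qquad R=K-\frac{\mathbb EA}{\sqrt D}.$$
With $V=\operatorname{diag}(V_i)$ and $\Xi=\operatorname{diag}(\xi_i)$, we have
$$H:=\sqrt D\,(L_n-d_*)=V+\Xi-K-E+R,\qquad H_{ii}=-y_i.\tag{7}$$

The off-diagonal entries of $R$ are $O(1/n)$, and $R=O(1)$. Lemma 1 gives $\mathbb E\xi_i=O(1)$ and $\operatorname{Var}y_i=\sigma_n^2(X_i)+o(1)$, uniformly in $i$. Moreover, $V-K=\sqrt D(\bar L-d_*)+O(1)$. If $N<\infty$, Proposition 1 therefore shows that
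$$V-K\text{ has $N$ eigenvalues below }-c\sqrt D,\text{ and all the others are above }-C.\tag{8}$$

### B. Extreme degrees

Let $p_i(s)=\mathbb P(y_i\ge s)$ and $\Lambda=\sum_ip_i$. Define
$$a=\sup\{s:\Lambda(s)\ge1\},\qquad \hat y_i=y_i+\tau_i/a,$$
and let $\hat y_{(1)}\ge\hat y_{(2)}\ge\cdots$ be the ordered values. We first record three properties of the tails $p_i$.

The variable $y_i$ is a sum of independent terms with range at most $D^{-1/2}=o(1/\ell)$. Bernstein's inequality and Kolmogorov's converse [17, Lemma 8.1] give, uniformly in $i$ and in $t\in[c\ell,C\ell]$ for any fixed $c,C$,
$$-\log p_i(\mathbb Ey_i+t)=(1+o(1))\,\frac{t^2}{2\operatorname{Var}y_i}.\tag{9}$$

Up to a deterministic shift, $\sqrt D\,y_i$ is a sum of independent Bernoulli variables, so its tail is log-concave on its lattice. The piece-wise linear interpolation $f_i$ of $-\log p_i$ on the lattice of mesh $D^{-1/2}$ is thus convex. By convexity and (9), in the same range of $t$,
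$$\text{the slope of $f_i$ at }\mathbb Ey_i+t\text{ is }(1+o(1))\,t/\operatorname{Var}y_i .\tag{10}$$
In particular, the slope is at most $C\ell$ wherever $p_i\ge n^{-10}$. With $\tilde p_i=\max(p_i,n^{-10})$, we obtain
$$\tilde p_i(s-t)\le\exp\big(C\ell(t+D^{-1/2})\big)\,\tilde p_i(s)\qquad(s\in\mathbb R,\ t\ge0).\tag{11}$$

Finally, the $y_i$ in a given set of vertices are independent once the entries of $A$ within that set are fixed. If we condition on entries of $A$ of which $q$ involve $i$, then
$$p_i(s+q/\sqrt D)\le\mathbb P(y_i\ge s\mid\text{these entries})\le p_i(s-q/\sqrt D).\tag{12}$$

**Lemma 2** (Extreme degrees).

*(a) $c\ell\le a\le C\ell$, and $\Lambda(a-t)\le e^{C\ell(t+2)}$ for $t\ge0$.*

*(b) Let $Y=\#\{i:\hat y_i\ge s\}$, where $s$ may depend on $n$. If $\mathbb EY\to\infty$, then $Y/\mathbb EY\to1$ in probability.*

*(c) For fixed $k$, w.h.p. $a-1\le\hat y_{(k)}\le\hat y_{(1)}\le a+3$.*

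*(d) For fixed $k$ and $\varepsilon>0$, $\limsup_n\mathbb P(\hat y_{(k)}-\hat y_{(k+1)}\le\varepsilon/\ell)\le k(e^{C\varepsilon}-1)$.*

*Proof.* (a) Since $\mathbb Ey_i\le C$, Bernstein's inequality gives $a\le C\ell$. At least $m\ge n^c$ vertices have $V_i=0$. By (9), they satisfy $p_i(c\ell)\ge1/m$ when $c$ is small, so $a\ge c\ell$. The bound on $\Lambda$ follows from (11) and $\Lambda(a+1)<1$.

(b) By (12) and (11), $\mathbb E[Y(Y-1)]\le(1+o(1))(\mathbb EY+n^{-9})^2$. Chebyshev's inequality concludes.

(c) For $|s-a|\le1$ we have $s-\mathbb Ey_i\ge c\ell$. Hence (10) gives $p_i(s+1)\le e^{-c\ell}p_i(s)+n^{-10}$. As $\Lambda(a)\ge1>\Lambda(a+1)$, it follows that $\Lambda(a-1)\to\infty$ and $\Lambda(a+2)\to0$. Now use (b) and Markov's inequality.

(d) Put $t=\varepsilon/\ell$ and $\delta=D^{-1/2}$. Let $z_i$ be the $k$-th largest of the $\hat y_j$, $j\ne i$, computed after deleting the edges at $i$. It is independent of $y_i$, and the deletion changes it by at most $\delta$. If the gap is at most $t$, then some $i$ satisfies $z_i-\delta\le\hat y_i\le z_i+t+\delta$. Conditioning on $z_i$ and using (11), the probability of this event for a given $i$ is at most
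$$\big(e^{C\ell(t+4\delta)}-1\big)\,\mathbb P(\hat y_i\ge z_i+t+2\delta)+O(n^{-10}).$$
The inequality $\hat y_i\ge z_i+2\delta$ holds for at most $k$ vertices, since it places $\hat y_i$ strictly above the $k$-th largest of the other values. Sum over $i$ and use $\ell\delta\to0$. ∎

### C. Concentration

Put $b=\ell^{1/2}$ and $r=\ell^{7/8}$, and define
$$S=\{i:y_i\ge a-b\},\qquad T=\{1,\dots,n\}\setminus S,\qquad B=\{i:|\xi_i|>r\}.$$
For large $n$ we have $S\subset B$. Subscripts that are sets denote submatrices. Let $\Pi$ be the orthogonal projection on the vectors that are constant on each group.

**Lemma 3** (Concentration). *The following hold w.h.p.*

*(a) $\|E\|\le C$, $\max_i|\xi_i|\le C\ell$ and $\max_i\sum_j|A_{ij}|\le2D$.*

*(b) $\sum_{i\in\Gamma}\xi_i^2\le C|\Gamma|$ for every group $\Gamma$, and $\max_i\|\Pi Ee_i\|\le C\ell/\sqrt m$.*

*(c) $|S|\le n^{o(1)}$ and $\|E_{BS}\|\le\ell^{-10}$.*

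*(d) $E_{ST}(V_{TT}+a)^{-1}E_{TS}=\operatorname{diag}(\tau_i/a)_{i\in S}+o(1/\ell)$.*

*Proof.* (a) An adjacency matrix with independent edges of probability at most $\rho$, where $n\rho\ge\log n$, is w.h.p. within $C\sqrt{n\rho}$ of its expectation [18, Thm. 5.2]. Apply this to the positive and the negative edges separately. The other two bounds follow from Bernstein's inequality.

(b) For $t\le\sqrt D$, Bernstein's inequality gives $\mathbb P(|\xi_i|\ge t)\le Ce^{-ct^2}$. Hence $\zeta_i=\exp(c'\min(\xi_i^2,D))$ satisfies $\mathbb E\zeta_i^2\le C$ for small $c'$. Each edge enters at most two of the $\zeta_i$, so Finner's inequality [19] gives
$$\mathbb E\prod_{i\in\Gamma}\zeta_i\le\prod_{i\in\Gamma}(\mathbb E\zeta_i^2)^{1/2}\le C^{|\Gamma|}.$$
Thus $\sum_{i\in\Gamma}\min(\xi_i^2,D)\le C|\Gamma|$ outside an event of probability $e^{-m}$. Take a union bound over the groups, and note that $\xi_i^2\le D$ by (a).

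Next, $\Pi Ee_i=\sum_jE_{ji}\Pi e_j$ is a sum of independent centered vectors. Their norms are at most $(Dm)^{-1/2}$, and their second moments sum to at most $1/m$. The matrix Bernstein inequality [20, Thm. 1.6] gives the second bound.

(c) Let $q_i=p_i(a-b-1)$. By Lemma 2(a), $\mathbb E|S|\le\sum_iq_i\le e^{C\ell^{3/2}}=n^{o(1)}$. Conditioning on $A_{ij}$, and using (12) and $\mathbb EE_{ij}^2\le1/n$,
$$\mathbb E\sum_{i\in S,\,j\in B}E_{ij}^2\le Ce^{-cr^2}\sum_iq_i\le C\exp\big(C\ell^{3/2}-c\ell^{7/4}\big).$$
Markov's inequality gives both claims.

(d) Put $w_k=a/(V_k+a)\in[0,1]$ and $\Theta_{ij}=\sum_kw_kE_{ik}E_{kj}$. By (c), restricting the sum to $k\in T$ changes $\Theta_{SS}$ by $o(1)$. So it suffices to show that $\Theta_{SS}=\operatorname{diag}(\tau_i)+o(1)$.

By Bernstein's inequality, $\Theta_{ii}=\mathbb E\Theta_{ii}+O(\ell/\sqrt D)$ for all $i$. Regard $w$ as a function on $I$ that is constant on cells. It equals $1$ on $Z$, and it tends to $0$ pointwise outside $Z$ because $a=o(\sqrt D)$. By (4) and dominated convergence, uniformly in $i$,
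$$\mathbb E\Theta_{ii}=\int w(y)s_n(X_i,y)\,dy+o(1)=\tau_i+o(1).$$

Since $|S|\le n^{o(1)}$, it remains to show that $|\Theta_{ij}|\le n^{-1/5}$ for distinct $i,j\in S$. If $D\ge n^{1/4}$, Bernstein's inequality gives $|\Theta_{ij}|\le C(\ell/\sqrt n+\ell^2/D)$ for all $i\ne j$, which is enough. If $D<n^{1/4}$, then by (12) the probability that two vertices of $S$ have a common neighbour is at most $n\rho^2(\sum_iq_i)^2\to0$. When $i,j$ have no common neighbour, (a) gives
$$|\Theta_{ij}|\le D^{-1}\sum_k(|A_{ik}|+\rho)(|A_{jk}|+\rho)\le5\rho\le n^{-1/5}.\qquad∎$$

### D. Localization

The next proposition eliminates the vertices in $T$. Its proof uses that $K$ cannot distinguish a vertex from the average of its group, which has small norm.

**Proposition 2** (Reduction to the extreme vertices). *Let $N<\infty$ and fix $C_1>0$. W.h.p. the following holds uniformly for $|z+a|\le C_1$. The matrix $H_{TT}-z$ has an inverse $G$ and exactly $N$ negative eigenvalues, $GH_{TS}=O(1/\ell)$, and*
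$$H_{SS}-z-H_{ST}GH_{TS}=-\operatorname{diag}(\hat y_i)_{i\in S}-z+o(1/\ell).\tag{13}$$
*Moreover, w.h.p., for all $k\le n-N$,*
$$\lambda_{N+k}(H)\ge-\max(\hat y_{(k)},0)-C.\tag{14}$$

*Proof.* We work on the event of Lemma 3. In this proof, $V,\Xi,K,E,R$ without subscripts denote the $TT$ blocks. Let $P$ be the projection in $\mathbb R^T$ on the vectors that are constant on each $\Gamma\cap T$, and let $Q=1-P$. Then $V$ commutes with $P$, and $K=PKP$.

Each group loses at most $|S|\le m/2$ vertices. Lemma 3(b) therefore gives $\|\Xi P\|\le C$, and shows that each column of $PE_{TS}$ has squared norm at most $C(\ell^2+|S|)/m$. Hence $PE_{TS}=O(n^{-c})$.

*Step 1: the spectrum on $T$.* From (7) and $\|\Xi P\|\le C$,
$$H_{TT}=P(V-K)P+Q(V+\Xi)Q+O(1).\tag{15}$$
Property (8) survives the restriction to $T$. Indeed, the $(N+1)$-th eigenvalue can only increase, by interlacing. The first $N$ move by $o(\sqrt D)$, because the deleted rows and columns of the kernel matrix have norm at most $\sqrt{D|S|/n}$ and the deleted $V_i$ are nonnegative. These $N$ eigenvalues belong to the range of $P$, since $V-K=V\ge0$ on the range of $Q$.

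On the range of $Q$, we have $Q(V+\Xi)Q\ge-a+b$ by the definition of $T$. So $H_{TT}$ has $N$ eigenvalues below $-c\sqrt D$, and all the others are above $-a+b-C$. This gives the count of negative eigenvalues and $\|G\|\le2/b$.

The decomposition (15) also holds when no vertex is deleted. By interlacing, the $k$-th eigenvalue of its second block is then at least $-\hat y_{(k)}$. With (8), this proves (14).

*Step 2: the random part of $H_{TS}$.* Let $\Phi=(V+\Xi+a)^{-1}E_{TS}$. The diagonal matrices $(V+\Xi+a)^{-1}$ and $(V+a)^{-1}$ differ by at most $r/(a(a-r))=o(1/\ell)$ outside $B$, and by at most $1$ on $B\cap T$. By Lemma 3(c),
$$\Phi=(V+a)^{-1}E_{TS}+o(1/\ell)=O(1/\ell).$$
Furthermore, $(V+a)P\Phi=PE_{TS}-P\Xi\Phi=O(1/\ell)$, so that $P\Phi=O(\ell^{-2})$. Using $KQ=0$,
$$(H_{TT}-z)Q\Phi=E_{TS}-(V+a)P\Phi-\Xi P\Phi+(R-E-z-a)Q\Phi=E_{TS}+O(1/\ell).$$
Applying $G$, whose norm is $o(1)$, gives
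$$GE_{TS}=(V+a)^{-1}E_{TS}+o(1/\ell).\tag{16}$$

*Step 3: the mean part of $H_{TS}$.* Let $Y$ be the $T\times S$ matrix whose column $i$ is the uniform probability vector on the vertices of $T$ in the group of $i$. Then $\|Y\|\le\sqrt{2|S|/m}=O(n^{-c})$ and $KY=K_{TS}$.

For $i\in S$ we have $V_i\le|\xi_i|\le C\ell$, so $\|VY\|\le C\ell\|Y\|$. Hence $(H_{TT}-z)Y=-K_{TS}+O(n^{-c})$. As $R_{TS}=O(n^{-c})$, we can write
$$H_{TS}=(H_{TT}-z)Y-E',\qquad E'=E_{TS}+O(n^{-c}).$$
With (16), this gives $GH_{TS}=Y-GE'=O(1/\ell)$. Moreover,
$$H_{ST}GH_{TS}=Y^\top(H_{TT}-z)Y-Y^\top E'-E'^\top Y+E'^\top GE' .$$
The first term equals $-K_{SS}+O(n^{-c})$, and $\|K_{SS}\|\le|S|\sqrt D/n=O(n^{-c})$. The next two terms are $O(n^{-c})$. By (16) and Lemma 3(d), the last is $\operatorname{diag}(\tau_i/a)+o(1/\ell)$. Finally, $H_{SS}=-\operatorname{diag}(y_i)+o(1/\ell)$ by Lemma 3(c). This proves (13). ∎

The number of negative eigenvalues of $H-z$ is $N$ plus that of the Schur complement (13). Evaluate this count at points slightly below and above $-\hat y_{(k)}$. For every fixed $s$, we obtain w.h.p.
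$$\lambda_{N+k}(H)=-\hat y_{(k)}+o(1/\ell)\quad\text{uniformly over the $k$ with }\hat y_{(k)}\ge a-s.\tag{17}$$

**Theorem 1** (Bottom of the spectrum). *Let Assumption 1 hold, for either model and either kind of latent variables. Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $L_n$, in increasing order of eigenvalue. Fix $k\ge1$. All limits are in probability.*

*(a) $\min(\lambda_k(L_n),d_*)\to\lambda_k$. If $k\le N$, the distance from $v_k$ to $\{\varphi^{(n)}:L\varphi=\lambda_k\varphi\}$ tends to zero.*

*(b) If $N<\infty$, then*
$$\sqrt{\frac{\log n}{D}}\,\big(D\lambda_{N+k}(L_n)-\kappa_{i_k}\big)\to0\qquad\text{and}\qquad|v_{N+k}(i_k)|\to1 .$$

*Proof.* (a) By (7) and Lemma 3(a), $L_n=\bar L+O(\ell/\sqrt D)$ w.h.p. Proposition 1 gives the convergence of the eigenvalues.

Take an orthonormal basis of $\ker(L-\lambda_k)$. By Lemma 1, its sampled vectors $\varphi^{(n)}$ are asymptotically orthonormal and satisfy $\|(L_n-\lambda_k)\varphi^{(n)}\|\to0$. Their number equals the number of eigenvalues of $L_n$ that converge to $\lambda_k$, and the other eigenvalues stay away from $\lambda_k$. So they span the corresponding spectral subspace up to $o(1)$.

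(b) By Lemma 2(c), $\Delta=\sqrt D\,(a+O(1))$. Therefore $(\kappa_i-Dd_*)/\sqrt D=-\hat y_i+O(\ell^{-2})$ for all $i$. By Lemma 2(d), w.h.p. $i_k$ is the vertex with the $k$-th largest $\hat y_i$. The first limit now follows from (17).

Let $v=v_{N+k}$ and $z=\lambda_{N+k}(H)$. The eigenvalue equation gives $v_T=-GH_{TS}v_S=O(1/\ell)$, and shows that the Schur complement annihilates $v_S$. By (13) and (17),
$$\sum_{i\in S}(\hat y_i-\hat y_{(k)})^2v(i)^2=o(\ell^{-2}).$$
By Lemma 2(d), $|\hat y_i-\hat y_{(k)}|\ge\varepsilon/\ell$ for all $i\ne i_k$, with a probability that tends to one as $n\to\infty$ and then $\varepsilon\to0$. The mass of $v$ outside $i_k$ therefore vanishes. ∎

## V. Long-time behaviour of solutions

To pass from eigenvectors to solutions, we need the initial opinions to excite the lowest mode.

**Definition 2** (Non-degenerate initial opinions). Let $g:I\to\mathbb R$ be bounded and almost everywhere continuous. The initial opinions are *non-degenerate* in either of the following cases.

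1. The latent variables are stochastic, $g(X_1)$ has a bounded density, and $u_i(0)=g(X_i)$.
2. $u_i(0)=g(X_i)+n^{-q}\zeta_i$ for a fixed $q\ge0$, where the $\zeta_i$ are standard Gaussians independent of each other and of the sample.

The first case is the initial condition of [1], for instance with $g(x)=x-\frac12$. The second allows any such $g$ and either kind of latent variables, at the price of a polynomially small noise.

**Lemma 4** (Overlap). *For non-degenerate initial opinions there is $C$ such that, for any unit vector $v$ determined by $A$, w.h.p. $|\langle v,u(0)\rangle|\ge n^{-C}$ and $\|u(0)\|\le C\sqrt n$.*

*Proof.* The bound on the norm is immediate. In the second case, the overlap is conditionally Gaussian with standard deviation $n^{-q}$, which gives the claim.

In the first case, cut the pieces into intervals of length of order $n^{-6}$. Draw each $X_i'$ independently and uniformly from the interval that contains $X_i$. The law of each $A_{ij}$ given $X'$ differs from its law given $X$ by $O(n^{-6\alpha})$ in total variation. So the laws of $(X',A)$ and $(X,A)$ differ by $O(1/n)$.

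Given $(X,A)$, the variables $g(X_i')$ are independent, with densities $O(n^6)$. Some coordinate of $v$ has modulus at least $n^{-1/2}$. Hence $\mathbb P(|\sum_iv(i)g(X_i')|\le n^{-8})=O(n^{-3/2})$. ∎

**Theorem 2** (Factions or a lone dissenter). *Consider either model under Assumption 1, with non-degenerate initial opinions. Let $t_n/(\sqrt D\,\log^{3/2}n)\to\infty$. All limits are in probability.*

*(a) If $\lambda_*<d_*$, let $\mathcal E=\ker(L-\lambda_*)\cap\mathcal H$. Then*
$$\sup_{t\ge t_n}\ \min_{\varphi\in\mathcal E,\ \|\varphi\|_2=1}\|\pi(t)-\varphi^{(n)}\|\to0 ,$$
*and the largest individual share tends to zero. If $\mathcal E$ is spanned by a unit function $\varphi$ with $\langle g,\varphi\rangle>0$, then $\sup_{t\ge t_n}\|\pi(t)-\varphi^{(n)}\|\to0$, and $\varphi$ is also the final profile of the graphon solution.*

*(b) If $\lambda_*=d_*$, then the individual $i_1$ of smallest corrected degree satisfies*
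$$\inf_{t\ge t_n}\pi_{i_1}(t)^2\to1 .$$

*Proof.* In the repelling model, choose an eigenbasis of $L_n$ that contains the constant vector. In both models, let $v$ be a lowest eigenvector of $L_n$ in $\mathcal H_n$.

(a) Choose $\eta>0$ such that $L$ has no spectrum in $(\lambda_*,\lambda_*+3\eta]$. In the repelling model, delete the eigenvalue of the constants from the spectra of both $L_n$ and $L$. By Theorem 1(a), $L_n|_{\mathcal H_n}$ has $\dim\mathcal E$ eigenvalues that tend to $\lambda_*$, and w.h.p. all the others exceed $\lambda_*+2\eta$.

For $\varphi\in\mathcal E$, the vector $\varphi^{(n)}$ is within $o(1)$ of $\mathcal H_n$. As in the proof of Theorem 1(a), these vectors span the low spectral subspace up to $o(1)$. Lemma 4, applied to $v$, shows that $\pi(t)$ is within $n^Ce^{-\eta t}$ of this subspace. This proves the first limit. The shares vanish because the unit functions in $\mathcal E$ are uniformly bounded.

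In the one-dimensional case, choose the sign of $v$ so that $v=\varphi^{(n)}+o(1)$. Then $n^{-1/2}\langle v,u(0)\rangle\to\langle g,\varphi\rangle>0$, which fixes the sign of $\pi(t)$. The claim about the graphon solution follows from the spectral theorem.

(b) Now $L$ has no eigenvalue below $d_*$ in $\mathcal H$. Thus $N=0$, except in the repelling model with $d_*>0$, where $N=1$ and w.h.p. $v_1$ is the constant vector. By Theorem 1(b), $v_{N+1}$ is not constant. Hence w.h.p. $v=v_{N+1}$, and $|v(i_1)|\to1$.

By (17) and Lemma 2(d), the next eigenvalue of $L_n$ is larger by at least $\varepsilon/(\ell\sqrt D)$, with a probability that tends to one as $n\to\infty$ and then $\varepsilon\to0$. On this event, Lemma 4 gives
$$\min_\pm\|\pi(t)\pm v\|\le n^C\exp\big(-\varepsilon t/(\ell\sqrt D)\big).$$
The right-hand side tends to zero uniformly for $t\ge t_n$. ∎

In case (b), the step function associated with the final profile has almost all its $L^2$ mass on an interval of length $1/n$. No graphon profile can approximate it.

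**Remark 1** (The others take sides). In case (b), write $v=e_{i_1}+o(1)$ and let $\lambda$ be its eigenvalue. Since $A=\sqrt D(K+E-R)$, the eigenvalue equation reads
$$(\deg_j-D\lambda)\,v(j)=A_{ji_1}+h_j+\varepsilon_j ,$$
where $h$ is constant on each group and $\sum_j\varepsilon_j^2=o(D)$. Within a group, the degree-weighted opinions are thus a common offset plus the sign of the tie with the dissenter, up to this error.

## VI. The takeover time

We now ask when single individuals begin to dominate. Let
$$\operatorname{vol}(\delta)=\mu\{x:d(x)\le d_*+\delta\}.$$
We call the degree minimum *regular* if $\operatorname{vol}(2\delta)\le C\operatorname{vol}(\delta)$ for all $\delta>0$, and if $\sigma_n^2(x)$ tends to a constant $\sigma^2$ as $n\to\infty$ and $d(x)\to d_*$. For example, this holds when $\rho_n$ converges and $W$ is piece-wise linear, with the infimum of $d$ reached at just one point of one closed piece. Define
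$$\nu=n\operatorname{vol}(D^{-1/2}),\qquad t_c=\sqrt{\frac{D\log\nu}{2\sigma^2}} .$$

For $0<\vartheta<1$, the Poisson–Dirichlet law $\mathrm{PD}(\vartheta,0)$ is obtained by ranking the points of a Poisson process on $(0,\infty)$ with intensity proportional to $x^{-1-\vartheta}dx$ and dividing them by their sum [21].

**Theorem 3** (Takeover time). *Consider either model under Assumption 1 with $\alpha=1$. Suppose that $\lambda_*=d_*$ and that the degree minimum is regular. Let the $u_i(0)$ be i.i.d. standard Gaussians, independent of the sample, and fix $\beta>0$.*

*(a) If $\beta<1$, then $\max_i\pi_i(\beta t_c)^2\to0$ in probability.*

*(b) If $\beta>1$, the ranked shares $\pi_i(\beta t_c)^2$ converge in distribution to $\mathrm{PD}(1/\beta,0)$.*

*Proof.* Since $d$ is piece-wise Lipschitz, $\nu\ge c\sqrt n$. Put $\theta=\sqrt{2\log\nu}/\sigma$, which is of order $\ell$. Let $\hat\Lambda(s)=\sum_i\mathbb P(\hat y_i\ge s)$ and $\hat a=\sup\{s:\hat\Lambda(s)\ge1\}$. Then $a\le\hat a\le a+1/a$, and $\hat\Lambda(\hat a)\to1$ by (11).

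*Step 1: counting extreme vertices.* For a large constant $C_2$, the vertices with $V_i>C_2\ell$ contribute at most $n^{-9}$ to $\hat\Lambda$ on $[0,\infty)$. The other vertices have $\operatorname{Var}y_i=\sigma^2+o(1)$. By (4) and regularity, there are at most $\nu\ell^C$ of them, and at least $\nu/2$ of them have $V_i\le1$. So (9) gives $a=(1+o(1))\sigma^2\theta$.

Fix $\eta>0$. By (9), for $-1\le s\le\hat a$, the vertices with $V_i>\eta\ell$ contribute to $\hat\Lambda(\hat a-s)$ at most
$$\nu\exp\Big(-\frac{(a-s+\eta\ell)^2}{2\sigma^2}+o(\ell^2)\Big)+n^{-9}\le n^{-c(\eta)}e^{\theta s}.$$
For the remaining vertices, (10) shows that $f_i$ has slope $(1+O(\eta))\theta$ within any bounded distance of $a$. By convexity, the slope is no larger to the left. Letting $\eta\to0$ slowly, we obtain, uniformly and for any fixed $C$,
$$\hat\Lambda(\hat a-s)=e^{(1+o(1))\theta s+o(1)}\qquad(-C/\ell\le s\le C),\tag{18}$$
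$$\hat\Lambda(\hat a-s)\le3e^{(1+o(1))\theta s}\qquad(0\le s\le\hat a).\tag{19}$$

By (12) and (18), for fixed $x_1,\dots,x_q$,
$$\sum_{j_1,\dots,j_q\text{ distinct}}\mathbb P\big(\theta(\hat y_{j_l}-\hat a)\ge x_l\text{ for all }l\big)\to\prod_le^{-x_l}.$$
Here we used $\theta/\sqrt D\to0$ and the fact that each single probability tends to zero. All factorial moments thus converge. Hence the points $\theta(\hat y_i-\hat a)$ converge to a Poisson process $\{\chi_k\}$ with intensity $e^{-x}dx$.

*Step 2: the solution.* The coordinates $\zeta_k=\langle u(0),v_{N+k}\rangle$ are i.i.d. standard Gaussians, independent of the sample. Since $2t_c/\sqrt D=\theta$, the vector $\tilde u(\beta t_c)$ is a positive multiple of
$$U=\sum_k\zeta_k\,b_k^{1/2}\,v_{N+k},\qquad b_k=\exp\big(-\beta\theta(\lambda_{N+k}(H)+\hat a)\big).$$
In the repelling model with $d_*\le0$, the constant eigenvector is omitted from this sum. Its eigenvalue for $H$ is nonnegative, so it is not among those described by (17).

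*Step 3: $\beta<1$.* By (17) and Lemma 2(c), w.h.p. $b_k\le e^{4\beta\theta}$ for all $k$. Given the graph, each $U_i$ is a centered Gaussian with variance at most $\max_kb_k$. Hence $\max_iU_i^2\le C\ell^2e^{4\beta\theta}$ w.h.p.

Fix $s>0$. By (17), (18) and Lemma 2(b), w.h.p. at least $e^{(1-o(1))\theta s}$ indices $k$ have $b_k\ge e^{-\beta\theta(s+1)}$. Therefore
$$\frac{\max_iU_i^2}{\|U\|^2}\le C\ell^2\exp\big(\theta\,[5\beta-(1-\beta-o(1))s]\big).$$
This tends to zero if $s$ is large enough.

*Step 4: $\beta>1$.* We have $ne^{-\beta\theta\hat a}=n\nu^{-2\beta+o(1)}\le n^{-c}$. Summing (19) over slices of width $1/\theta$ gives, for $x\ge0$,
$$\mathbb E\sum_{i:\ \hat y_i\le\hat a-x/\theta}e^{\beta\theta(\max(\hat y_i,0)-\hat a)}\le Ce^{-(\beta-1)x/2}+n^{-c}.\tag{20}$$

Take $x=s\theta$ with a large constant $s$. By (14) and (20), the $b_k$ with $\hat y_{(k)}\le\hat a-s$ have a sum that tends to zero in probability, since the loss in (14) is only a factor $e^{C\theta}$. For all other $k$, (17) gives $b_k=(1+o(1))e^{\beta\theta(\hat y_{(k)}-\hat a)}$.

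By (20) and Step 1, it follows that $\sum_{k>k_0}\zeta_k^2b_k\to0$ in probability as $n\to\infty$ and then $k_0\to\infty$. The first $k_0$ eigenvectors are asymptotically distinct coordinate vectors, by Theorem 1(b). So the ranked shares converge to the ranked and normalized sequence $\zeta_k^2e^{\beta\chi_k}$.

The points $e^{\beta\chi_k}$ form a Poisson process with intensity proportional to $x^{-1-1/\beta}dx$. Multiplying them by the i.i.d. marks $\zeta_k^2$ only changes the constant in this intensity. The limit is therefore $\mathrm{PD}(1/\beta,0)$. ∎

## VII. Examples

This section concerns the repelling model. With two communities, the only block-wise constant disagreement mode has eigenvalue $W_{12}$. Comparing it with the two degrees shows that $\lambda_*<d_*$ exactly when $W_{12}<\min(W_{11},W_{22})$. The next result goes beyond piece-wise constant graphons.

**Proposition 3** (Both cases are robust). *Let $W$ be piece-wise Lipschitz.*

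*(a) Suppose that $d(x_0)=d_*$ and $W(x_0,x_0)>d_*$, where both values are limits from within one piece. Then $\lambda_*<d_*$.*

*(b) Suppose that $W(x,y)=w(x)+w(y)+U(x,y)$, where $w(x)-w(0)\ge3cx$ for some $c>0$, and $U$ is symmetric and $c$-Lipschitz in each variable. Then $\lambda_*=d_*$ and $Z=\{0\}$.*

*Proof.* (a) For $f\in L^2(I)$ and $f_0=f-\int f$,
$$\langle f_0,(L-d_*)f_0\rangle=\int(d-d_*)f^2-\iint(W(x,y)-d_*)f(x)f(y)\,dx\,dy .$$
We use a logarithmic test function, as in the theory of weakly coupled bound states [22]. Let $J$ be a one-sided neighbourhood of $x_0$ in the piece, such that $W-d_*\ge c$ on $J^2$. Take $f=\mathbf 1_J/(|x-x_0|+\delta)$. The right-hand side is at most $C\log(1/\delta)-c\log^2(1/\delta)$, which is negative for small $\delta$.

(b) We have $d(x)-d(0)\ge2cx$. If $f$ has zero mean, we may replace $W$ in $\langle f,T_Wf\rangle$ by $U(x,y)-U(x,0)-U(0,y)+U(0,0)$. This kernel is bounded in modulus by $2c\min(x,y)\le2c\sqrt{xy}$. Hence $\langle f,T_Wf\rangle\le2c\int xf^2\le\int(d-d_*)f^2$. ∎

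Part (a) says that factions form as soon as the least popular individuals like their own kind more than they like the average person.

Part (b) applies to $W(x,y)=(x+y-1)/2$ and to all its small Lipschitz perturbations. For this graphon $d_*=-1/4$, so opinions diverge, and the individual of smallest degree ends up as the lone dissenter. With $\rho=1$ we have $\nu=2\sqrt n$ and $\sigma^2=1/6$, so that $t_c\sim\sqrt{\tfrac32n\log n}$.

**Proposition 4** (The exponent $1/2$ cannot be lowered). *For every $\alpha\in(0,1/2)$ there is an $\alpha$-Hölder graphon with values in $[-\frac34,-\frac14]$ and $\lambda_*=d_*$ with the following property. For $X_i=i/n$, $\rho=1$ and non-degenerate initial opinions, the largest share in the final profile tends to zero in probability.*

*Proof.* Let $q(x)=x^\alpha$, $\varphi(x)=x-\frac12$, $h=q\varphi$ and $c_0=\int q\varphi^2$. Put $w=q-h\int h/c_0$ and, for a small $\varepsilon>0$,
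$$W(x,y)=-\tfrac12+\varepsilon\big(h(x)h(y)/c_0+w(x)+w(y)\big).$$
Then $d=d_*+\varepsilon q$. For $f$ of zero mean, the Cauchy–Schwarz inequality gives
$$\langle f,(L-d_*)f\rangle=\varepsilon\Big(\int qf^2-\langle h,f\rangle^2/c_0\Big)\ge0,$$
so $\lambda_*=d_*$.

All the functions involved have bounded variation, so their Riemann sums have error $O(1/n)$. By Bernstein's inequality and [18, Thm. 5.2], w.h.p. $L_n-d_*$ agrees on $\mathcal H_n$, up to $O(\ell/\sqrt n)$, with the compression to $\mathcal H_n$ of
$$\Theta=\varepsilon\big(\operatorname{diag}(q(X_i))-h^{(n)}h^{(n)\top}/c_0\big).$$
By interlacing, the second eigenvalue of this compression is at least $\varepsilon n^{-\alpha}\gg\ell/\sqrt n$. On the other hand, $\Theta\varphi^{(n)}=O(1/n)$, and $\varphi^{(n)}$ is within $O(1/n)$ of $\mathcal H_n$. Hence the lowest eigenvalue of $L_n$ in $\mathcal H_n$ is simple, with eigenvector $\pm\varphi^{(n)}/\|\varphi^{(n)}\|+o(1)$. The Gaussian noise in Definition 2 excites this mode almost surely, so it is the final profile. ∎

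## VIII. Conclusion

Under Assumption 1 and for non-degenerate initial opinions, comparing $\lambda_*$ with $d_*$ determines the final pattern of the repelling and the opposing dynamics on a large sampled graph. When $\lambda_*<d_*$, the pattern is a graphon eigenfunction. When $\lambda_*=d_*$, it is carried by one individual, selected by degree fluctuations that the graphon equation does not contain. Under the further assumptions of Theorem 3, single individuals start to dominate at time $t_c$.

Our results do not cover the exponent $\alpha=1/2$, average degrees of order $\log n$, or noiseless initial opinions with deterministic latent variables in Theorem 2. They also do not say which eigenfunction is selected when $\lambda_*<d_*$ is a multiple eigenvalue.
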